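# Kernel estimation of unrestricted distributions: converse bias bounds and bandwidth conditions at almost every point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mynbaev, Martins-Filho and Henderson bounded the bias of the kernel estimator of an arbitrary distribution function $F$ and gave sufficient conditions for its asymptotic normality. We sharpen their bound and prove a converse. For bounded kernels with quadratically decaying tails, and regular rates no faster than $h^\alpha$ for some $\alpha<1$, the normalized bias and the normalized probability of the window $[x-h,x+h]$ have comparable upper limits at $F$-almost every continuity point. Consequently, if $n^\theta h_n$ is nonincreasing for some $\theta>1/2$, the usual root-$n$ normal limit holds at such a point if and only if the window has probability $o(n^{-1/2})$. We also treat larger bandwidths, for a class of even, nonnegative, compactly supported kernels containing Epanechnikov's. The normal limit holds almost everywhere for all absolutely continuous $F$ if and only if $h_n=O(n^{-1/2})$. When $h_n$ is nonincreasing and $\sqrt n\,h_n$ is nondecreasing, it holds $F$-almost everywhere for some singular continuous $F$ if and only if $\sum(nh_n)^{-2}=\infty$. In that case it forces a sharp iterated logarithm bound on the probability of the window.

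**Key words and phrases.** Bandwidth conditions; Hausdorff measure; inverse theorems; kernel distribution estimation; singular distributions.

**MSC 2020:** Primary 62G05; secondary 62G20, 28A78.

## 1 Introduction

Kernel estimation of a distribution function $F$ from a random sample $X_1,\dots,X_n$ goes back to Nadaraya (1964) and Watson and Leadbetter (1964). Its limit theory rests on conditions that make the bias negligible, which are either imposed on the bias itself or derived from smoothness of $F$ (Yukich, 1989; van der Vaart, 1994; Giné and Nickl, 2008). Zinde-Walsh (2013) avoids smoothness by treating kernel estimators as generalized functions, and Kankanala and Zinde-Walsh (2022) study kernel-weighted tests under possibly singular distributions.

Pointwise rates for unrestricted $F$ are due to Mynbaev et al. (2022). Their Theorem 1 bounds the bias at a continuity point $x$ by a multiple of the probability of an interval of radius $h^\delta$ around $x$, plus a kernel tail term. Here $h$ is the bandwidth and $\delta<1$. Their Theorem 2 gives asymptotic normality when both terms are $o(n^{-1/2})$. Mynbaev et al. (2026) carry this type of bound over to data with measurement error. These are upper bounds. They do not reveal the true size of the bias or which bandwidths fail, and Mynbaev et al. (2022) close by asking for exact bandwidth criteria.

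The obstacle to a converse is cancellation. Observations on the two sides of $x$ contribute to the bias with opposite signs, so the bias can vanish however much probability lies near $x$. We show that, for rates no faster than $h^\alpha$ with $\alpha<1$, cancellation can improve the order of the bias only on a set of continuity points of probability zero. This holds for every $F$ and every bounded kernel with quadratically decaying tails, whatever its order or sign. It yields a necessary and sufficient condition for normality at almost every point, for a class of bandwidths that includes $cn^{-\gamma}$ with $\gamma>1/2$. For bandwidths of order $n^{-1/2}$ and larger, cancellation does occur at typical points. For a narrower class of kernels we determine how much concentration of $F$ it can accommodate.

The arguments draw on real analysis. The iteration behind Theorem 2 is that of the inverse theorems of approximation theory (Berens and Lorentz, 1972), which we localize to density points of an arbitrary measure. Failure of cancellation in non-integer dimension is known for Riesz transforms and related odd kernels (Mattila and Preiss, 1995; Prat, 2004; Ruiz de Villa and Tolsa, 2010; Jaye and Merchán, 2020), under hypotheses on the densities of the measure. We use a single kernel, which need not be symmetric, and no such hypothesis.

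Square summability conditions for absolute continuity appear in Stein and Zygmund (1964), Carleson (1967), Kahane (1969) and Orponen (2019). Makarov (1990) found the sharp iterated logarithm law for measures whose second differences are bounded uniformly over all intervals; see also Llorente and Nicolau (2004). In Section 3 we know only a kernel average of these differences, and only on a set that may have Lebesgue measure zero.

Section 2 gives the upper and lower bounds and the criterion for normality. Section 3 treats larger bandwidths, and Section 4 treats jumps. Section 5 contains examples, Section 6 concludes, and the proofs are collected in the appendix.

We write $\mu$ for the probability measure of $F$, $F_n$ for the empirical distribution function and $\chi_S$ for the indicator of $S$. We put $B(x,r)=[x-r,x+r]$ and $\omega(x,r)=\mu(B(x,r))$. Expectation and variance are denoted by $E$ and $V$, and $s$-dimensional Hausdorff measure by $\mathcal H^s$. Bandwidths $h_n>0$ are nonrandom and tend to zero. Monotonicity and growth conditions on sequences need only hold for large $n$.

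## 2 Estimation at points of continuity: upper and lower bounds

We work with the estimators
$$
\hat F(x)=\frac1n\sum_{i=1}^nU\Big(\frac{X_i-x}{h}\Big),\qquad h=h_n,
$$
and begin with the condition on $U$ used by Mynbaev et al. (2022).

**Assumption 1.** *$U$ is continuous on $\mathbb R$, with limit $1$ at $-\infty$ and limit $0$ at $+\infty$.*

The main example is $U(t)=\int_t^\infty K(s)ds$ for a kernel $K$ integrating to one. Let $b_h(x)=E\hat F(x)-F(x)$ and $Z_n(x)=\sqrt n(\hat F(x)-F(x))$. The limit of interest is
$$
Z_n(x)\xrightarrow{d}N\big(0,F(x)(1-F(x))\big),\tag{1}
$$
where a normal law of variance zero is a point mass. Define
$$
\phi_U(t)=\sup_{|s|\ge t}|U(s)-\chi_{(-\infty,0]}(s)|,\qquad R_h(x)=\int\phi_U\Big(\frac{|y-x|}h\Big)d\mu(y).
$$

**Theorem 1.** *Let Assumption 1 hold and let $F$ be continuous at $x$.*

*(i) $R_h(x)\to0$ as $h\to0$, and for all $n$ and $h$,*
$$
|b_h(x)|\le R_h(x),\qquad\big|nV(\hat F(x))-F(x)(1-F(x))\big|\le(2+\phi_U(0))R_h(x).
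$$

*(ii) $Z_n(x)$ is tight, converges in distribution, or satisfies (1) if and only if $\sqrt n\,b_{h_n}(x)$ is bounded, has a finite limit, or tends to zero, respectively.*

**Remark 1.** Theorem 1 is elementary, and part (ii) is the familiar reduction to the bias. It contains Theorems 1 and 2 of Mynbaev et al. (2022), because splitting the integral at $|y-x|=h^\delta$ gives
$$
R_h(x)\le\phi_U(h^{\delta-1})+(1+\|U\|_\infty)\big(F(x+h^\delta)-F(x-h^\delta)\big),
$$
and the right side is their bound. If $\omega(x,r)=O(r^s)$ and $\phi_U(t)=O(t^{-k})$, the best $\delta$ gives the rate $h^{ks/(k+s)}$, which also appears in Corollary 1 of Mynbaev et al. (2026). Summing over dyadic annuli gives instead $R_h(x)=O(h^{\min(k,s)})$ for $k\ne s$.

The converse requires some regularity of $U$, but none of $F$.

**Assumption 2.** *$U$ satisfies Assumption 1, is absolutely continuous, and $|U'(t)|\le C_U/(1+t^2)$ almost everywhere.*

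This covers the uniform, Epanechnikov, Gaussian and Cauchy kernels, and it allows asymmetric kernels and kernels of any order. Put
$$
P(x,h)=\int\frac{h^2}{h^2+(y-x)^2}\,d\mu(y),
$$
so that $\omega(x,h)\le2P(x,h)$. The next lemma bounds the probability near $x$ in terms of the variation of the bias over a set that carries at least half of that probability.

**Lemma 1.** *Let Assumption 2 hold and let $S$ be a Borel set of continuity points of $F$. Suppose that $x\in S$ and $\omega(x,r)\le2\mu(S\cap B(x,r))$ for $0<r\le H$. Then, with $C_1=6\pi C_U+4$,*
$$
P(x,h)\le2\sup_{z,z'\in S}|b_H(z)-b_H(z')|+C_1\frac hH\,P(x,H),\qquad0<h\le H.
$$

We measure the bias against rates $1/a_n$ of the following kind.

**Assumption 3.** *$0<a_n\le a_{n+1}\le2a_n$, $a_n\to\infty$, and $a_nh_n^\alpha$ is nonincreasing for some $\alpha\in(0,1)$.*

Define, with values in $[0,\infty]$,
$$
\Theta(x)=\limsup_{n\to\infty}a_n\omega(x,h_n),\qquad\Delta(x)=\lim_{N\to\infty}\sup_{m,n\ge N}|a_nb_{h_n}(x)-a_mb_{h_m}(x)|.
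$$

**Theorem 2.** *Let Assumptions 2 and 3 hold. There are positive constants $c$ and $C$, depending only on $C_U$ and $\alpha$, such that for every distribution function $F$:*

*(i) $\limsup_na_nR_{h_n}(x)\le C\,\Theta(x)$ at every $x$;*

*(ii) $\Delta(x)\ge2c\,\Theta(x)$ at $\mu$-almost every continuity point $x$.*

*In particular, at $\mu$-almost every continuity point,*
$$
c\limsup_{n\to\infty}a_n\omega(x,h_n)\le\limsup_{n\to\infty}a_n|E\hat F(x)-F(x)|\le C\limsup_{n\to\infty}a_n\omega(x,h_n).\tag{2}
$$

**Remark 2.** Neither the null set nor the restriction $\alpha<1$ can be removed. Let $K$ be even with compact support. If $F(y)=(1+\operatorname{sign}(y)|y|^s)/2$ on $[-1,1]$, then $b_h(0)=0$ while $\omega(0,h)=h^s$. If $F$ is uniform on $[0,1]$ and $a_n=1/h_n$, then at every interior point the bias is eventually zero while $\Theta(x)=2$.

Let $d(x)=\liminf_{r\to0}\log\omega(x,r)/\log r$ be the lower local dimension of $\mu$. Where it is less than one, it determines the exponent of the mean squared error, so higher-order kernels cannot improve that exponent.

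**Corollary 1.** *Let Assumption 2 hold and let $h_n=cn^{-\gamma}$ with $c,\gamma>0$. For every $F$, at $\mu$-almost every continuity point with $d(x)<1$,*
$$
\limsup_{n\to\infty}\frac{\log E(\hat F(x)-F(x))^2}{\log n}=-\min\{1,2\gamma d(x)\}.
$$

The choice $a_n=\sqrt n$ gives the criterion for normality.

**Theorem 3.** *Let Assumption 2 hold and let $n^\theta h_n$ be nonincreasing for some $\theta>1/2$. For every $F$, the following are equivalent at $\mu$-almost every continuity point $x$:*

*(a) the limit (1) holds;*

*(b) $Z_n(x)$ converges in distribution;*

*(c) $\sqrt n\,\omega(x,h_n)\to0$.*

*At the same points, $Z_n(x)$ is tight if and only if $\sqrt n\,\omega(x,h_n)$ is bounded. The implication from (c) to (a) holds at every continuity point.*

**Corollary 2.** *Let Assumption 2 hold, let $F$ be continuous, and let $h_n=cn^{-\gamma}$ with $c>0$ and $\gamma>1/2$. Then (1) holds at $\mu$-almost every $x$ if and only if $\mu(A)=0$ for every Borel set $A$ with $\mathcal H^{1/(2\gamma)}(A)<\infty$.*

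**Remark 3.** Condition (c) says that the expected number of observations within one bandwidth of $x$ is $o(\sqrt n)$. It does not involve the kernel. The equivalence of (a) and (b) contrasts with the smooth theory, where a borderline bandwidth produces a normal limit with nonzero mean. Here a borderline bandwidth produces no limit at all.

## 3 Estimation with larger bandwidths

We now consider bandwidths for which cancellation matters.

**Assumption 4.** *$U(t)=\int_t^\infty K(s)ds$, where $K$ is an even probability density that vanishes outside $[-1,1]$, is absolutely continuous on $\mathbb R$, and has a derivative of bounded variation.*

The Epanechnikov, triangular and biweight kernels qualify. For absolutely continuous distributions the threshold is $n^{-1/2}$.

**Theorem 4.** *Let Assumption 4 hold.*

*(i) If $h_n=O(n^{-1/2})$, then for every $F$ the limit (1) holds wherever $F$ has a finite derivative, and hence Lebesgue almost everywhere.*

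*(ii) If $\sqrt n\,h_n$ is unbounded, there is a distribution on $[0,1]$, with a density that is positive and continuous there, for which $Z_n(x)$ fails to be tight at almost every $x\in[0,1]$.*

For singular distributions the threshold is different. Put $\Lambda(t)=\sqrt{t\log\log(t+e^e)}$.

**Lemma 2.** *Let Assumption 4 hold. Let $c_0\in(0,1)$, $H_j\in[c_02^{-j},2^{-j}]$ for large $j$, $\varepsilon_j>0$, and $Q_j=\sum_{i=1}^j\varepsilon_i^2$. For every $F$, at $\mu$-almost every continuity point $x$ such that $|b_{H_j}(x)|\le\varepsilon_j2^{-j}$ for all large $j$, there is a finite $C(x)$ with*
$$
2^j\omega(x,2^{-j})\le C(x)+C\Lambda(Q_j),\qquad j\ge1.
$$
*The constant $C$ depends only on $K$ and $c_0$.*

**Theorem 5.** *Let Assumption 4 hold. Let $h_n$ be nonincreasing, with $h_{2n}\ge c_0h_n$ for some $c_0\in(0,1)$, and put*
$$
v_n=\sum_{m=1}^n\frac1{(mh_m)^2}.
$$

*(i) If $v_n$ is bounded, then for every $F$ the sequence $Z_n(x)$ fails to be tight at almost every $x$ with respect to the singular continuous part of $\mu$.*

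*(ii) If $v_n\to\infty$, then for every $F$, at $\mu$-almost every continuity point where (1) holds,*
$$
\omega(x,h_n)=o\big(h_n\Lambda(v_n)\big).\tag{3}
$$

*(iii) Suppose that $v_n\to\infty$ and $\sqrt n\,h_n$ is nondecreasing. For every positive sequence $\kappa_n\downarrow0$ there is a singular continuous $F$ such that, at $\mu$-almost every $x$, the limit (1) holds and*
$$
\limsup_{n\to\infty}\frac{\omega(x,h_n)}{\kappa_nh_n\Lambda(v_n)}=\infty.
$$

**Remark 4.** If $\sqrt n\,h_n$ is nondecreasing, the condition $h_{2n}\ge c_0h_n$ is automatic. For nonincreasing bandwidths of this kind, parts (i) and (iii) show that some singular continuous distribution satisfies (1) at $\mu$-almost every point exactly when $\sum(nh_n)^{-2}=\infty$. Part (iii) also shows that no prescribed rate can replace the little $o$ in (3).

## 4 Estimation of jumps

Mynbaev et al. (2022) estimate $p_x=\mu(\{x\})$ by $\hat p_x=n^{-1}\sum_iW((X_i-x)/h)$. Their Theorem 5 obtains normality from three rate conditions, one of which involves the modulus of continuity of $W$ at zero. For nonnegative $W$ there is no cancellation, and a single condition is exact at every jump.

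**Theorem 6.** *Let $W$ be continuous, with $W(0)=1$ and $0\le W(t)\le C_W/(1+|t|)$. Let $n^\theta h_n$ be nonincreasing for some $\theta>1/2$. For every $F$ and every $x$ with $p_x\in(0,1)$,*
$$
\sqrt n(\hat p_x-p_x)\xrightarrow{d}N(0,p_x(1-p_x))\quad\text{if and only if}\quad\sqrt n\,(\omega(x,h_n)-p_x)\to0.
$$

## 5 Illustrations

### 5.1 A discounted sum of binary shocks

Let $X=2\sum_{k\ge1}3^{-k}\eta_k$, where the $\eta_k$ are independent and equal to $0$ or $1$ with probability $1/2$. Then $F$ is the Cantor distribution, and on its support $\omega(x,r)$ is of exact order $r^d$ with $d=\log2/\log3$. Take any $U$ satisfying Assumption 2 and $h_n=n^{-\gamma}$, and put $\gamma_*=1/(2d)\approx0.792$. At $\mu$-almost every point:

- if $\gamma>\gamma_*$, the limit (1) holds;
- if $\gamma=\gamma_*$, then $Z_n(x)$ is tight but has no limit distribution;
- if $\gamma<\gamma_*$, then $Z_n(x)$ is not tight.

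For the customary choice $\gamma=1/3$, the exponent in Corollary 1 is $-2d/3\approx-0.42$. The bandwidth $n^{-\gamma_*}/\log n$ satisfies (c), although it violates the earlier sufficient condition $\sqrt n\,\omega(x,h_n^\delta)\to0$ for every $\delta<1$.

### 5.2 Bandwidths near $n^{-1/2}$

Use the Epanechnikov kernel. The simulations of Mynbaev et al. (2022) take $h_n=n^{-1/1.99}$. By Corollary 2, this gives (1) at $\mu$-almost every point of a continuous distribution exactly when $\mu$ vanishes on sets of finite $\mathcal H^{0.995}$ measure.

For $h_n=n^{-1/2}$, condition (c) is no longer necessary. The sharp necessary growth bound (3) becomes
$$
\sqrt n\,\omega(x,h_n)=o\big(\sqrt{\log n\,\log\log\log n}\big).
$$
For $h_n=n^{-1/2}(\log n)^\kappa$ with $\kappa>0$, some absolutely continuous distribution violates (1) at $\mu$-almost every point. Some singular continuous distribution satisfies it at $\mu$-almost every point if and only if $\kappa\le1/2$.

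## 6 Conclusion

Under Assumptions 2 and 3, the probability of the smoothing window gives the order of the bias, in the sense of (2), at almost every continuity point of every distribution. This provides an exact criterion for normality when $n^\theta h_n$ is nonincreasing for some $\theta>1/2$. For larger bandwidths we have obtained exact thresholds for the absolutely continuous and singular continuous classes, and a sharp necessary bound on the window probability. In that range we do not have a criterion for an individual $F$ other than the bias condition of Theorem 1. Data-dependent bandwidths also remain to be studied.

## Appendix

Constants $c$ and $C$ may change from line to line. We use three standard facts about a finite Borel measure $\nu$ on $\mathbb R$.

**(A)** For every Borel set $S$, $\nu(S\cap B(x,r))/\nu(B(x,r))\to1$ as $r\to0$ at $\nu$-almost every $x\in S$ (Mattila, 1995, Cor. 2.14).

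**(B)** Let $D^s(x)=\limsup_{r\to0}(2r)^{-s}\nu(B(x,r))$ and $0<\lambda<\infty$. If $D^s\le\lambda$ on a Borel set $A$, then $\nu(A)\le2^s\lambda\mathcal H^s(A)$. If $D^s\ge\lambda$ on $A$, then $\nu(A)\ge\lambda\mathcal H^s(A)$ (Mattila, 1995, Thm. 6.9; see also Rogers and Taylor, 1961).

**(C)** The ratio $\nu(B(x,r))/r$ has a finite limit Lebesgue almost everywhere. If $\nu$ is singular, it tends to infinity $\nu$-almost everywhere (Rudin, 1987, Thms. 7.14 and 7.15).

**Theorem 1.** *Proof.* Write $U((X_i-x)/h)=I_i+\Psi_i$ with $I_i=\chi_{\{X_i\le x\}}$. Then
$$
E\Psi_i=b_h(x),\qquad E|\Psi_i|\le R_h(x),\qquad E\Psi_i^2\le\phi_U(0)R_h(x).
$$
Moreover $|\operatorname{Cov}(I_i,\Psi_i)|=|E(I_i-F(x))\Psi_i|\le R_h(x)$. These give both inequalities in (i). Since $\mu(\{x\})=0$, dominated convergence gives $R_h(x)\to0$.

It follows that $Z_n(x)-\sqrt n(F_n(x)-F(x))-\sqrt n\,b_{h_n}(x)\to0$ in mean square. By the central limit theorem for $F_n(x)$, the sequence $Z_n(x)$ is tight exactly when $\sqrt n\,b_{h_n}(x)$ is bounded. Along a subsequence on which $\sqrt n\,b_{h_n}(x)\to b$, its limit is $N(b,F(x)(1-F(x)))$. This proves (ii). □

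**Lemma 1.** *Proof.* Put $T(z)=\int U((y-z)/H)d\mu(y)=F(z)+b_H(z)$, and let $\Omega$ be the supremum in the statement. For $|u|\le1$ we have $1+s^2\le3(1+(s-u)^2)$. Assumption 2 therefore gives
$$
|T(z)-T(z')|\le3C_U\frac{|z-z'|}HP(x,H),\qquad z,z'\in B(x,H).
$$
Let $r\le H$, and let $z\le z'$ belong to $S\cap B(x,r)$. As $z$ is not an atom,
$$
\mu([z,z'])=F(z')-F(z)\le\Omega+6C_U\frac rHP(x,H).
$$
An increasing sequence of such intervals covers $S\cap B(x,r)$. Hence
$$
\omega(x,r)\le2\Omega+12C_U\frac rHP(x,H),\qquad r\le H.\tag{4}
$$

By Fubini's theorem, $P(x,h)=\int_0^\infty\omega(x,r)w_h(r)dr$, where $w_h(r)=2rh^2/(h^2+r^2)^2$. This weight satisfies $\int_0^\infty w_h(r)dr=1$ and $\int_0^\infty rw_h(r)dr=\pi h/2$. By (4), the range $r\le H$ contributes at most $2\Omega+6\pi C_U(h/H)P(x,H)$. For $r>H$ we have $w_h(r)\le4(h/H)^2w_H(r)$, so that range contributes at most $4(h/H)P(x,H)$. □

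**Theorem 2.** *Proof.* Assumption 3 implies that $h_n$ is eventually nonincreasing and that $a_nh_n\to0$.

(i) Since $\phi_U(t)\le C_U\int_t^\infty(1+s^2)^{-1}ds$, Fubini's theorem gives
$$
R_h(x)\le C_U\int_0^\infty\frac{\omega(x,ht)}{1+t^2}\,dt.\tag{5}
$$
We may assume $\Theta(x)<\infty$. Fix $w>\Theta(x)$ and a large $N$ such that $a_m\omega(x,h_m)\le w$ for $m\ge N$. Given $n\ge N$ and $h_n<r\le h_N$, choose $m$ with $N\le m<n$ and $h_{m+1}<r\le h_m$. Then
$$
a_n\omega(x,r)\le w\frac{a_n}{a_m}\le2w\frac{a_n}{a_{m+1}}\le2w\Big(\frac{h_{m+1}}{h_n}\Big)^\alpha\le2w\Big(\frac r{h_n}\Big)^\alpha.
$$
For $r\le h_n$ use $a_n\omega(x,r)\le w$, and for $r>h_N$ use $\omega(x,r)\le1$. By (5),
$$
a_nR_{h_n}(x)\le C_U\Big(w+\frac{2w}{1-\alpha}+\frac{a_nh_n}{h_N}\Big).
$$
Let $n\to\infty$ and then $w\downarrow\Theta(x)$.

(ii) Define $L>1$ by $C_1L^{1-1/\alpha}=1/2$. For large $n$, let $m=m(n)$ be the largest index with $a_m\le a_n/L$. Then $m<n$, $m(n)\to\infty$, and
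$$
L\le\frac{a_n}{a_m}\le2L,\qquad C_1\frac{a_nh_n}{a_mh_m}\le C_1\Big(\frac{a_n}{a_m}\Big)^{1-1/\alpha}\le\frac12.\tag{6}
$$

For rationals $s<t$ and an integer $N$, let $S$ be the Borel set of continuity points $z$ with $s\le a_kb_{h_k}(z)\le t$ for all $k\ge N$. By (A), $\mu$-almost every $x\in S$ satisfies the hypothesis of Lemma 1 for all small $H$. Fix such an $x$ and put $u_n=a_nP(x,h_n)$. Lemma 1 with $h=h_n$ and $H=h_m$, together with (6), gives
$$
u_n\le4L(t-s)+\tfrac12u_{m(n)}
$$
for all large $n$. By induction $u_n$ is bounded. Taking upper limits then gives $\limsup u_n\le8L(t-s)$, so $\Theta(x)\le16L(t-s)$.

Discard the exceptional null sets of the countably many triples $(s,t,N)$, and let $x$ be a remaining continuity point. If $a_nb_{h_n}(x)$ is unbounded, then $\Delta(x)=\infty$. Otherwise let $s$ increase to its lower limit and $t$ decrease to its upper limit, which gives $\Theta(x)\le16L\Delta(x)$. This proves (ii). Finally, (2) follows from $|b_h|\le R_h$ and $\Delta(x)\le2\limsup a_n|b_{h_n}(x)|$. □

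**Corollary 1.** *Proof.* Apply Theorem 2 with $a_n=n^{\gamma\alpha}$ for every rational $\alpha\in(0,1)$. Since $h_{n+1}/h_n\to1$,
$$
\Theta(x)=c^\alpha\limsup_{r\to0}r^{-\alpha}\omega(x,r),\tag{7}
$$
where $c$ is the constant in the bandwidth. This is zero for $\alpha<d(x)$ and infinite for $\alpha>d(x)$. By (2) and the boundedness of the bias, $\limsup\log|b_{h_n}(x)|/\log n=-\gamma d(x)$ at $\mu$-almost every continuity point with $d(x)<1$. At $\mu$-almost every continuity point we also have $0<F(x)<1$, so the variance is of exact order $1/n$ by Theorem 1. Adding the squared bias and the variance gives the result. □

**Theorem 3.** *Proof.* Assumption 3 holds with $a_n=\sqrt n$ and $\alpha=1/(2\theta)$. Clearly (a) implies (b). By Theorem 1(ii), (b) implies $\Delta(x)=0$, and Theorem 2(ii) then gives (c) outside a null set. By Theorems 2(i) and 1, (c) implies (a) at every continuity point. The assertion on tightness follows from (2) and Theorem 1(ii). □

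**Corollary 2.** *Proof.* Let $\alpha=1/(2\gamma)$ and take $\nu=\mu$ in (B). By Theorem 3 and (7), the limit (1) holds $\mu$-almost everywhere exactly when $D^\alpha=0$ $\mu$-almost everywhere. In that case the first part of (B), with $\lambda\downarrow0$, shows that $\mu$ vanishes on sets of finite $\mathcal H^\alpha$ measure. Otherwise $\{D^\alpha\ge\lambda\}$ has positive $\mu$-measure for some $\lambda>0$, and the second part of (B) shows that its $\mathcal H^\alpha$ measure is finite. □

**Theorem 4.** *Proof.* Under Assumption 4,
$$
b_h(x)=\int K(t)\big(F(x+ht)-F(x)\big)dt,\tag{8}
$$
and the right side is unchanged if an affine function is subtracted from $F$. Thus $b_h(x)=o(h)$ wherever $F'(x)$ is finite, and (i) follows from Theorem 1.

For (ii), let $k(u)=\int K(t)\cos(ut)dt$, so that $0\le1-k(u)\le\min(2,u^2/2)$. Choose $u_0>0$ with $k(u)\le1/2$ for $u\ge u_0$. Inductively choose $n_1<n_2<\cdots$ and $\lambda_i\in2\pi\mathbb N$ such that
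$$
\sqrt{n_i}\,h_{n_i}\ge4^i,\qquad u_0\le\lambda_ih_{n_i}\le2u_0,\qquad\lambda_{i+1}\ge8^{i+1}\lambda_i.
$$
Let $F$ have density $1+\sum_{i\ge1}2^{-i-1}\cos(\lambda_ix)$ on $[0,1]$. For $x\in(0,1)$ and small $h$, (8) gives
$$
b_h(x)=-\sum_{i\ge1}2^{-i-1}\big(1-k(\lambda_ih)\big)\frac{\sin(\lambda_ix)}{\lambda_i}.
$$
Take $h=h_{n_m}$. In absolute value, the terms with $i<m$ total at most $\lambda_{m-1}h^2\le4u_0^28^{-m}/\lambda_m$. Those with $i>m$ total at most $8^{-m}/\lambda_m$. Hence
$$
\lambda_m|b_{h_{n_m}}(x)|\ge2^{-m-2}|\sin(\lambda_mx)|-C8^{-m},\qquad\frac{\sqrt{n_m}}{\lambda_m}\ge\frac{4^m}{2u_0}.
$$
So $\sqrt n\,b_{h_n}(x)$ is unbounded unless $\sin(\lambda_mx)\to0$. The set $A\subset[0,1]$ on which $\sin(\lambda_mx)\to0$ is Lebesgue null, because $\int_A\sin^2(\lambda_mx)dx$ tends to half its measure by the Riemann–Lebesgue lemma. □

**Lemma 2.** *Proof.* Put $\rho_j=2^{-j}$. By inner regularity and countable additivity, it suffices to prove the conclusion $\mu$-almost everywhere on a compact set $S$ of continuity points such that, for some $j_0$,
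$$
|b_{H_j}(z)|\le\varepsilon_j\rho_j\qquad(z\in S,\ j\ge j_0).\tag{9}
$$
In this proof, constants $C$ depend only on $K$ and $c_0$. Constants $C(x)$ may depend on everything except the running index.

*Step 1: interpolation across gaps.* Call the bounded components $J_k$ of $\mathbb R\setminus S$ gaps. Let $|J_k|$ be their lengths and $m_k=\mu(J_k)$ their masses. Let $G$ equal $F$ outside the gaps and be affine on the closure of each gap. Then $G$ is a distribution function that is continuous on the convex hull of $S$. Its measure $\nu$ gives mass $m_k$ to $J_k$, and therefore coincides with $\mu$ on $S$. Also $|F-G|\le m_k$ on $J_k$.

We control the interpolation error by a form of the Marcinkiewicz integral (Stein, 1970, Ch. I). Put
$$
\Gamma(x,r)=\frac1r\sum_{J_k\subset B(x,r)}m_k|J_k|,\qquad\gamma_j(x)=\frac{\Gamma(x,\rho_j)}{\nu(B(x,\rho_j))}.
$$
The set $\{x:J_k\subset B(x,r)\}$ is empty if $|J_k|>2r$. Otherwise it is the union of two intervals of length at most $r$. If $I$ is such an interval, then $I\subset B(x,r)$ for $x\in I$, so $\int_I\nu(B(x,r))^{-1}d\nu(x)\le1$. Consequently
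$$
\int\sum_j\gamma_j\,d\nu\le2\sum_km_k|J_k|\sum_{j:\,2^j\le2/|J_k|}2^j\le8.
$$

Fix $x\in S$ that is interior to the convex hull of $S$, satisfies (A) for both $\mu$ and $\nu$, and has $\sum_j\gamma_j(x)<\infty$. These requirements hold at $\mu$-almost every point of $S$. They imply $\omega(x,r)/\nu(B(x,r))\to1$ as $r\to0$. Define
$$
\beta(r)=\min_{\ell\text{ affine}}\ \sup_{B(x,r)}|G-\ell|,\qquad\beta_j=\frac{\beta(\rho_j)}{\rho_j},\qquad D_j=\frac{\nu(B(x,\rho_j))}{\rho_j},\qquad D_j^*=1+\max_{i\le j}D_i.
$$
Comparison with the best affine function on $B(x,R)$ gives, for small $R$ and $r\le R$,
$$
\nu(B(x,R))\le\frac Rr\big(\nu(B(x,r))+4\beta(R)\big).\tag{10}
$$

*Step 2: scales with a long gap.* Since $U(0)=1/2$, there is $\tau\in(0,1)$ with $1-U\ge1/4$ on $[-\tau,0]$. Fix an integer $l$ such that $A=2^l$ satisfies $\tau c_0A\ge4$, and put $q=l+1$. Call $j$ *porous* if a gap longer than $A\rho_j$ meets $B(x,2\rho_j)$.

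Let $j$ be large and porous. By symmetry, assume that the gap lies to the right of $x$. Its left endpoint $z$ belongs to $S\cap[x,x+2\rho_j]$. With $H=H_{j-l}$ we have
$$
(z,z+H]\subset B(x,\rho_{j-q})\setminus S,\qquad B(x,2\rho_j)\subset[z-\tau H,z+H].
$$
Because $K$ is nonnegative and even,
$$
b_H(z)\le\tfrac12\mu((z,z+H])-\tfrac14\mu([z-\tau H,z]).
$$
Together with (9), these relations give
$$
\omega(x,2\rho_j)\le4A\varepsilon_{j-l}\rho_j+3\mu\big(B(x,\rho_{j-q})\setminus S\big).
$$
By the choice of $x$, it follows that
$$
\nu(B(x,2\rho_j))\le C\varepsilon_{j-l}\rho_j+o(1)\,\nu(B(x,\rho_{j-q})).
$$
Apply (10) with $r=2\rho_j$ and $R=\rho_{j-q}$, and absorb the term $o(1)\nu(B(x,2\rho_j))$ into the left side. Since $\beta(\rho_j)\le\nu(B(x,2\rho_j))$, we obtain
$$
\beta(\rho_j)\le C\varepsilon_{j-l}\rho_j+o(1)\,\beta(\rho_{j-q})\tag{11}
$$
as $j\to\infty$ through porous indices.

*Step 3: scales without a long gap.* Let $L\ge q$ be an integer, to be chosen below. Suppose that $j$ is large and that neither $j$ nor $i=j+L$ is porous. Put $H=H_j$ and $G_H(z)=\int K(t)G(z+Ht)dt$. Every gap meeting $B(x,2\rho_j)$ lies in $B(x,\rho_{j-q})$. By (8) and (9),
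$$
|G_H(z)-G(z)|\le\varepsilon_j\rho_j+C\,\Gamma(x,\rho_{j-q}),\qquad z\in S\cap B(x,\rho_j).\tag{12}
$$
For any affine $\ell$,
$$
G_H'(z)=\ell'-H^{-2}\int K'\Big(\frac{y-z}H\Big)(G-\ell)(y)\,dy.
$$
Since $K'$ has bounded variation, $\int|K'(t+u)-K'(t)|dt\le C|u|$. Thus $G_H'$ is Lipschitz on $B(x,\rho_j)$ with constant $CH^{-2}\beta(2\rho_j)$. On $B(x,\rho_{i-q})\subset B(x,\rho_j)$, the function $G_H$ therefore differs from its tangent line $\ell_0$ at $x$ by at most $C4^{-L}\beta(2\rho_j)$.

As $i$ is not porous, each point of $B(x,\rho_i)$ lies in $S$ or in a gap whose endpoints belong to $S\cap B(x,\rho_{i-q})$. On a gap, $G-\ell_0$ is affine, so its absolute value is largest at an endpoint. Using (12), we get
$$
\beta(\rho_i)\le\varepsilon_j\rho_j+C\,\Gamma(x,\rho_{j-q})+C4^{-L}\beta(\rho_{j-q}),\tag{13}
$$
with $C$ independent of $L$.

*Step 4: iteration.* After division by $\rho_i$, the last term of (13) is $C2^{q-L}\beta_{j-q}$. Fix $L$ so that this coefficient is at most $1/2$, and put $T=L+q$. If $i$ or $j$ is porous, use (11) at that index and the monotonicity of $\beta(\cdot)$ in place of (13). In every case, for all large $i$,
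$$
\beta_i\le\tfrac12\beta_{i-T}+C\sum_{k=i-T}^i\varepsilon_k+C\gamma_{i-T}(x)D_{i-T}.
$$
Iterating yields
$$
\beta_i\le e_i+g_iD_i^*,\tag{14}
$$
where
$$
e_i=C\sum_{k\le i}2^{-(i-k)/T}\varepsilon_k,\qquad g_i=C(x)2^{-i/T}+C\sum_{k\le i}2^{-(i-k)/T}\gamma_k(x).
$$
The numbers $e_i$ do not depend on $x$, and Young's convolution inequality gives $\sum_{i\le j}e_i^2\le CQ_j$. Also $\sum_ig_i<\infty$.

*Step 5: a martingale.* Let $I_j(y)$ be the half-open dyadic interval of length $\rho_j$ containing $y$, and put $M_j(y)=\nu(I_j(y))/\rho_j$. Regard these as random variables on $(\mathbb R,\nu)$, with the dyadic filtration $(\mathcal G_j)$. We can write
$$
M_{j+1}=M_j+\xi_js_j,\qquad\xi_j\in\{-1,1\},\qquad0\le s_j\le M_j,
$$
where $s_j$ is $\mathcal G_j$-measurable and $\xi_j$ has opposite signs on the two halves of each interval. The conditional probabilities of the two halves are $(1\pm s_j/M_j)/2$. Hence $E_\nu(\xi_j\mid\mathcal G_j)=s_j/M_j$.

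Put $s_j'=\min(s_j,4e_j)$. Then
$$
Y_j=\sum_{i<j}s_i'\big(\xi_i-s_i/M_i\big)
$$
is a $\nu$-martingale with increments bounded by $8e_i$. We claim that, at $\nu$-almost every $y$,
$$
Y_j^*:=\max_{i\le j}|Y_i|\le C(y)+C\Lambda(Q_j)\qquad\text{for all }j.\tag{15}
$$
If $Q_j$ is bounded, the martingale is bounded in $L^2$ and the claim follows. Otherwise let $j_k$ be the last index with $Q_{j_k}\le2^k$. The maximal Azuma–Hoeffding inequality gives
$$
\nu(Y_{j_k}^*>t)\le2\exp\big(-t^2/(C2^k)\big).
$$
Take $t$ to be a large multiple of $\sqrt{2^k\log k}$ and apply the Borel–Cantelli lemma. Since $Y_j^*\le Y_{j_k}^*$ when $2^{k-1}<Q_j\le2^k$, this proves (15). Because $\nu=\mu$ on $S$, we may assume that (15) holds at our point $x$.

*Step 6: growth of the density.* All variables are now evaluated at $x$. Let $j$ be large, and let $\sigma$ be the slope of the best affine function on $B(x,\rho_j)$. Then $|M_j-\sigma|\le2\beta_j$ and $|D_j-2\sigma|\le2\beta_j$. The values of $M_{j+1}$ on both halves of $I_j(x)$ are within $4\beta_j$ of $\sigma$. Thus $s_j\le4\beta_j$ and $D_j\le2M_j+6\beta_j$. By (14), and because $g_j\to0$,
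$$
s_j-s_j'\le4g_jD_j^*,\qquad D_j^*\le C(x)+4\max_{i\le j}M_i+C\sqrt{Q_j}.\tag{16}
$$

Choose $j_1$ so that (16) holds for $j\ge j_1$ and $\sum_{i\ge j_1}g_i\le1/64$. Fix $j>j_1$. Let $i_*$ be the last index in $[j_1,j]$ with $M_{i_*}\le\sqrt{Q_j}$, and let $i_*=j_1$ if there is none.

Suppose $i_*<j$. Then $M_{i_*+1}\le2M_{i_*}\le2\sqrt{Q_j}+2M_{j_1}$. For $i_*<i<j$ we have $M_i>\sqrt{Q_j}$ and $s_i'\le M_i$, so
$$
\begin{aligned}
M_{i+1}-M_i&=Y_{i+1}-Y_i+\frac{s_i's_i}{M_i}+\xi_i(s_i-s_i')\\
&\le Y_{i+1}-Y_i+\frac{16e_i^2}{\sqrt{Q_j}}+2(s_i-s_i').
\end{aligned}
$$
Summing and using the first part of (16) gives
$$
M_j\le C(x)+C\sqrt{Q_j}+2Y_j^*+\tfrac18D_j^*.
$$
This is also true when $i_*=j$. The right side is nondecreasing in $j$, so after enlarging $C(x)$ it bounds $\max_{i\le j}M_i$. Substitute this bound in the second part of (16), absorb $D_j^*/2$, and use (15). The result is $D_j^*\le C(x)+C\Lambda(Q_j)$. Since $\omega(x,r)/\nu(B(x,r))\to1$, the lemma follows. □

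**Theorem 5.** *Proof.* Changing finitely many bandwidths does not affect the assertions, so we assume that the conditions on $h_n$ hold for all $n$.

(i) and (ii). Let $n_j=\min\{n:h_n\le2^{-j}\}$ and $H_j=h_{n_j}$. For large $j$ we have $n_j\le2(n_j-1)$, so $H_j\ge c_0h_{n_j-1}>c_02^{-j}$. Next, $1/n_i\le4\sum_{m=n_i}^{2n_i}m^{-2}$, and $m\ge n_i$ implies $4^i\le h_m^{-2}$. Hence
$$
\sum_{i\le j}\frac{4^i}{n_i}\le4\sum_{m\le2n_j}m^{-2}\sum_{i:\,n_i\le m}4^i\le Cv_{2n_j}\le Cv_{n_j}.
$$
The last step uses $v_{2n}\le2c_0^{-2}v_n$, which follows by comparing the terms $2k-1$ and $2k$ with the term $k$.

Apply Lemma 2 with $\varepsilon_j=\eta2^j/\sqrt{n_j}$, for each rational $\eta>0$. At $\mu$-almost every continuity point with $\limsup\sqrt n|b_{h_n}(x)|<\eta$,
$$
2^j\omega(x,2^{-j})\le C(x,\eta)+C\Lambda(C\eta^2v_{n_j}).\tag{17}
$$
If $v_n$ is bounded and $Z_n(x)$ is tight, Theorem 1 and (17) show that $2^j\omega(x,2^{-j})$ is bounded, apart from a $\mu$-null set. By (C), this boundedness fails almost everywhere with respect to the singular continuous part of $\mu$. This proves (i).

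If (1) holds, then (17) is available for every $\eta$. When $2^{-j-1}<h_n\le2^{-j}$ we have $n\ge n_j$ and $\omega(x,h_n)/h_n\le2^{j+1}\omega(x,2^{-j})$. If $v_n\to\infty$, it follows that
$$
\limsup_{n\to\infty}\frac{\omega(x,h_n)}{h_n\Lambda(v_n)}\le C\eta.
$$
Letting $\eta\to0$ proves (ii).

(iii) We use a variant of the four-adic construction of Kahane (1969).

*Choice of increments.* For $j\ge0$, now let $n_j=\min\{n:h_n\le4^{-j}\}$ and $\varepsilon_j=1/(\sqrt{n_j}\,h_{n_j})$. The sequence $\varepsilon_j$ is nonincreasing. Since $h_{n+1}\ge h_n/\sqrt2$, for large $j$ we have $4^{-j}/2\le h_{n_j}\le4^{-j}$ and $n_j<n_{j+1}$. Moreover
$$
\sum_{n_j\le m<n_{j+1}}(mh_m)^{-2}\le16^{j+1}\frac2{n_j}\le32\varepsilon_j^2.
$$
Thus $\sum\varepsilon_j^2=\infty$ and $v_{n_j}\le C\sum_{i=2}^j\varepsilon_i^2$ for large $j$. Put
$$
t_j=\max\big(\kappa_{n_j}^{1/2},v_{n_j}^{-1/4}\big),\qquad\sigma_j=t_j\varepsilon_{2j+2},\qquad Q_j=\sum_{i<j}\sigma_i^2.
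$$
Both $t_j$ and $\sigma_j$ decrease to zero. For large $j$,
$$
Q_j\ge\tfrac12t_j^2\sum_{i=2}^{2j+1}\varepsilon_i^2\ge ct_j^2v_{n_j}\ge cv_{n_j}^{1/2}.
$$
Therefore $Q_j\to\infty$ and
$$
\frac{\Lambda(Q_j)}{\kappa_{n_j}\Lambda(v_{n_j})}\ge\frac{ct_j}{\kappa_{n_j}}\to\infty.\tag{18}
$$

*The distribution.* Start with $M_0=1$ on $[0,1)$. Suppose that $M_j$ has the constant value $M$ on a four-adic interval of length $4^{-j}$, and put $s=\min(\sigma_j,M/2)$. Give $M_{j+1}$ the values
$$
M,\quad M+s,\quad M-s,\quad M
$$
on the four quarters of that interval, from left to right. Each $M_j$ is a positive probability density on $[0,1)$. Its distribution function $\Phi_j$ satisfies $\|\Phi_{j+1}-\Phi_j\|_\infty\le\sigma_j4^{-j-1}$. Hence $\Phi_j$ converges to a continuous distribution function $F$, and
$$
\|F-\Phi_j\|_\infty\le\sigma_j4^{-j},\qquad\mu(I_j(x))=4^{-j}M_j(x),\tag{19}
$$
where $I_j(x)$ now denotes the four-adic interval of generation $j$ containing $x$.

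*Normality.* Let $k=\lfloor j/2\rfloor$. Under $\mu$, the first and fourth quarters of any four-adic interval each have conditional probability $1/4$. An endpoint of $I_j(x)$ can lie on the grid of generation $k$ only if the last $j-k$ choices of quarter were all first or all fourth. This has probability at most $2\cdot4^{-j/2}$. By the Borel–Cantelli lemma, it happens only finitely often for $\mu$-almost every $x$.

Fix such an $x$ and a large $j$. Each endpoint of $I_j(x)$ first appears on the grid in some generation $i>k$. The values of $M_i$ on its two sides differ by at most $2\sigma_{i-1}\le2\sigma_k$. Later generations preserve these two values, because the outer quarters inherit the value of their parent. Thus $|M_j-M_j(x)|\le2\sigma_k$ on $I_j(x)$ and its two neighbors.

By (19), $F$ is then within $3\sigma_k4^{-j}$ of an affine function on $B(x,4^{-j})$. For $n_j\le n<n_{j+1}$, (8) gives $|b_{h_n}(x)|\le6\sigma_k4^{-j}\le24\sigma_kh_n$. Since $\sqrt n\,h_n\le1/\varepsilon_{j+1}$ and $2k+2\ge j+1$,
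$$
\sqrt n\,|b_{h_n}(x)|\le24t_k\to0.
$$
So (1) holds $\mu$-almost everywhere.

*Concentration.* Under $\mu$, the sequence $1/M_j$ is a positive martingale, so it has a finite limit almost everywhere. Hence $\liminf M_j>0$. As $\sigma_j\to0$, eventually $M_{j+1}-M_j=\sigma_j\xi_j$, where $\xi_j$ equals $1$ on the second quarter, $-1$ on the third, and $0$ otherwise.

Given the past, $\xi_j=0$ with probability $1/2$, and $\xi_j=1$ with probability at least $1/4$. Generate the successive quarters from independent uniform variables. This couples $(\xi_j)$ with independent variables $\zeta_j\le\xi_j$ that take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Therefore $M_j-\sum_{i<j}\sigma_i\zeta_i$ is almost surely bounded below.

The summands $\sigma_i\zeta_i$ are independent, centered and uniformly bounded, and their sum has variance $Q_j/2\to\infty$. Kolmogorov's law of the iterated logarithm gives
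$$
\limsup_{j\to\infty}\frac{M_j(x)}{\Lambda(Q_j)}\ge1\qquad\mu\text{-almost everywhere}.
$$
For large $j$ we have $B(x,h_{n_j})\supset I_{j+1}(x)$ and $M_{j+1}\ge M_j/2$, so $\omega(x,h_{n_j})\ge h_{n_j}M_j(x)/8$. With (18), this proves the asserted upper limit. It also shows that $\omega(x,r)/r$ is unbounded $\mu$-almost everywhere, so $\mu$ is singular by (C). □

**Theorem 6.** *Proof.* Let $r_n=\int_{y\ne x}W((y-x)/h_n)d\mu(y)$, which tends to zero by dominated convergence. The difference $\hat p_x-n^{-1}\sum_i\chi_{\{X_i=x\}}$ has mean $r_n$ and variance at most $C_Wr_n/n$. As in Theorem 1, the stated normal limit holds exactly when $\sqrt n\,r_n\to0$.

We have $W(t)\le C\int_{|t|}^\infty(1+s^2)^{-1}ds$. So $r_n$ satisfies the bound (5), up to a constant, with $\omega(x,\cdot)-p_x$ in place of $\omega(x,\cdot)$. The proof of Theorem 2(i), with $a_n=\sqrt n$, shows that $\sqrt n(\omega(x,h_n)-p_x)\to0$ implies $\sqrt n\,r_n\to0$.

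Conversely, choose $\tau\in(0,1)$ with $W\ge1/2$ on $[-\tau,\tau]$, and let $m=\lfloor\tau^{1/\theta}n\rfloor$. For large $n$ we have $h_n\le(m/n)^\theta h_m\le\tau h_m$, so $\omega(x,h_n)-p_x\le2r_m$. Since $n/m$ is bounded, $\sqrt m\,r_m\to0$ gives the required limit. □
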